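# Noise-Free Half-Duplex Relay Cascades in Which Every Message Travels $L$ Hops

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cascade of noise-free half-duplex relays is considered in which every node sends a message, at a common rate, to the node $L$ hops further on. Timing codes for a single source let each node know everything that is sent downstream, and this traffic takes that knowledge away. We study the resulting loss in the rate per link that cascades of every length support with vanishing error probability. For relays with two transmission symbols and silence, the single-source capacity is one bit per use. The loss is shown to be positive for every $L$ and equal to $4^{-L+O(\sqrt{L\log L})}$. The exact exponent is also determined for all larger alphabets. With only one transmission symbol, the loss is instead of order $1/(L\log L)$.

## I. Introduction

This paper deals with half-duplex line networks in which the relays are also sources and destinations. Each node adds one message, removes one message and forwards the rest. The links are noiseless, so the only difficulty is that a transmitting node cannot listen.

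Kramer [1] observed that the transmit and receive pattern of a half-duplex node can carry information. Lutz, Hausl and Kötter [2], [3] determined the capacity of noise-free cascades with one source. With $q$ transmission symbols, it tends to

$$C_\infty=\log\frac{1+\sqrt{1+4q}}{2}$$

as the cascade grows. Kschischang and Lutz [4] reached $C_\infty$ with relays that repeat a constrained sequence. For several sources and a common destination, [2] and [3] give parts of the capacity region. Lutz, Kramer and Hausl [5] found the whole region for two sources when the second one is the first or the last relay. Traffic with distinct destinations has been studied under other deterministic line models [6].

Suppose now that every message travels exactly $L$ hops. If even and odd nodes take turns, each link carries $\frac12\log(q+1)$ bits per use, whatever $L$ is. This is $0.79$ for $q=2$. Treating the transmissions of the next node as erasures, as in [5] and [7], gives $0.83$. To approach $C_\infty=1$, a node has to avoid the transmissions of its successor. These avoid the transmissions of the following node, and so on. The strategy of [2] resolves this chain because all downstream patterns are functions of data that have already passed through the node. Here they depend on messages that the node never sees. We ask how much of $C_\infty$ remains, a question that does not seem to have been considered before.

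For $q\ge2$ the loss turns out to be positive but exponentially small in $L$, and we find its exponent. For $q=1$ it is of order $1/(L\log L)$. The main step is a timing code for a stretch of the cascade whose first and last nodes use prescribed patterns. Such stretches can be joined although none of them knows what happens far downstream. The construction borrows covering in the manner of Gel'fand and Pinsker [8], random binning [9], and the bits-back idea of drawing auxiliary randomness from the message [10]. The converse for $q=1$ uses the auxiliary variable of [5].

*Notation:* Logarithms are to base 2. The binary entropy and divergence are $h(\cdot)$ and $d(\cdot\|\cdot)$. Bold letters denote sequences, on which operations act letter by letter. We write $E_{[a:b]}=(E_a,\dots,E_b)$. Implied constants depend only on $q$, and the rounding of bit counts is ignored.

## II. Network Model

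The nodes are $0,\dots,m+1$, and link $i$ leads from node $i$ to node $i+1$. Node $i\le m$ sends $X_i\in\{0,\dots,q-1,\mathrm N\}$, where $\mathrm N$ is silence. As in [2], [3],

$$Y_i=\begin{cases}X_{i-1},&X_i=\mathrm N,\\ X_i,&X_i\ne\mathrm N,\end{cases}\qquad 1\le i\le m+1,$$

with $X_{m+1}=\mathrm N$. Let $S_i$ be the indicator of $X_i\neq\mathrm N$. The sequence of its values is the *pattern* of node $i$. The case $q=2$ is the ternary model of [2]. The case $q=1$ is on-off signalling, which differs from the model called binary there.

Each node $j\le m+1-L$ has an independent uniform message $W_j$ of $nR/L$ bits for node $j+L$. We call $W_j$ *alive* on links $j,\dots,j+L-1$. Away from the ends, the messages alive on a link have total rate $R$. In slot $t\le n$, the input $X_{i,t}$ is any function of $W_i$ and $Y_i^{t-1}$. Node $i$ decodes from $W_i$ and $Y_i^n$.

The rate $R$ is achievable if, for every $m$, there is a sequence of codes with $n\to\infty$ whose average error probability tends to zero. Let $C(L)$ be the supremum of the achievable rates.

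Put

$$\lambda=2^{C_\infty},\qquad \theta=1-\frac1\lambda=\frac q{\lambda^2},\qquad p=\frac{\theta}{1+\theta}<\frac12 .$$

The two expressions for $\theta$ give

$$h(x)+x\log q=(1+x)\,C_\infty-d(x\|\theta),\qquad 0\le x\le1. \tag{1}$$

Let $(Z_j)$ be the stationary binary Markov chain with

$$\Pr(Z_j=1\mid Z_{j+1})=\theta(1-Z_{j+1}).$$

It describes which nodes transmit in a given slot under the optimal single-source input of [2], [3]. Its mean is $p$, and $Z_0$ and $Z_k$ have correlation coefficient $(-\theta)^k$. By (1),

$$H(Z_0|Z_1)+p\log q=C_\infty. \tag{2}$$

## III. Coding Theorems

**Theorem 1.** *Let $q\ge2$. There is a constant $c=c(q)$ such that, for all $L\ge2$,*

$$\Big(\frac p{2\lambda}\Big)^2\theta^{2L}\;\le\; C_\infty-C(L)\;\le\;2^{c\sqrt{L\log L}}\,\theta^{2L}.$$

*The left inequality also holds for $L=1$. In particular, $(C_\infty-C(L))^{1/L}\to\theta^2$.*

*Proof:* Section IV-A contains the coding strategy, and the Appendix contains the converse. ∎

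**Example 1 (Ternary relays).** For $q=2$ we have $\lambda=2$, $\theta=1/2$ and $p=1/3$. Hence

$$\frac{4^{-L}}{144}\le 1-C(L)\le 2^{c\sqrt{L\log L}}\,4^{-L}.$$

One bit per use, which a single source achieves in every cascade, is out of reach for every finite $L$.

**Remark 1.** The exponent can be read as follows. A rate close to $C_\infty$ forces the patterns to resemble $(Z_j)$, so nodes at distance $L$ must have correlation close to $(-\theta)^L$. No message is alive on the outgoing links of both nodes. The cost of this conflict is the square of the correlation.

**Theorem 2.** *Let $q=1$. There are constants $c_1,c_2>0$ such that, for all $L\ge2$,*

$$\frac{c_1}{L\log L}\;\le\; C_\infty-C(L)\;\le\;\frac{c_2}{L\log L}.$$

*Proof:* See Section IV-B for the coding strategy and the Appendix for the converse. ∎

**Remark 2.** For $q=1$, a node can express its own message only through its pattern, which its predecessor then cannot predict. For $q\ge2$, a new message can start out in the values of the transmitted symbols.

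**Remark 3.** The theorems do not determine $C(L)$ for any fixed $L$, and both strategies are designed for large $L$. Whether the factor $2^{c\sqrt{L\log L}}$ can be replaced by a constant is left open.

## IV. Coding Strategies

Both strategies use randomness shared by all nodes. It is fixed at the end to a value for which the error probability is at most its average. Messages that do not exist near the ends of the cascade are replaced by dummies taken from this randomness. Node $m+1$ hears every slot, so it can imitate a half-duplex node and any nodes beyond it.

### A. Achievability in Theorem 1

For an even number $b$, call node $kb$ *head* $k$. *Segment* $k$ consists of nodes $kb,\dots,(k+1)b$ and the links between them. We first show that a segment can work at rate $C_\infty$ with the patterns of both its heads prescribed. We then produce these patterns from messages that are alive. The assumption $q\ge2$ enters through

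$$h(p)<1\le C_\infty. \tag{3}$$

**Lemma 1.** *Let $q\ge2$, let $b$ be even, and let $\delta>0$ be small. Let $(\mathbf A,\mathbf A')$ consist of $n$ independent copies of $(Z_0,Z_b)$. Suppose that nodes $0,\dots,b$ know $\mathbf A'$ and that node $0$ also knows $\mathbf A$. For arbitrarily large $n$, there is a random code for a round of at most $(1+\delta)n$ slots such that, with probability tending to one:*

1. *In $n$ fixed slots, nodes $0$ and $b$ use the patterns $\mathbf A$ and $\mathbf A'$. In the other slots, even and odd nodes take turns in a fixed way. The symbol values sent by node $b$ are unrestricted.*
2. *All nodes learn $\mathbf A$.*
3. *Each link also delivers $n\,(C_\infty-H(Z_0|Z_b)-\delta)$ arbitrary bits.*

We refer to the bits in item 3 as the *pipe* of the link.

*Proof:* Split the $n$ slots into $B$ blocks of length $\ell$, and let $R'=H(Z_0|Z_b)+\delta/4$. For $0\le j<b$, $2-b\le\tau\le B$ and $1\le w\le2^{\ell R'}$, draw independent words $\boldsymbol\omega_j(\tau,w)$ of $\ell$ independent Bernoulli($\theta$) letters. Indices $w(2-b),\dots,w(B)$ define the patterns in block $\beta$ by

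$$\mathbf S_b(\beta)=\mathbf A'(\beta),\qquad \mathbf S_j(\beta)=\boldsymbol\omega_j\big(\beta-j,\,w(\beta-j)\big)\,\big(1-\mathbf S_{j+1}(\beta)\big). \tag{4}$$

Adjacent nodes never transmit together.

Before the round, node $0$ chooses the indices in increasing order of $\tau$. We use typicality as defined in [11], with small tolerances $\epsilon_b<\dots<\epsilon_0$. The index $w(\tau)$ must make

$$\big(\mathbf A(\tau+j),\ \mathbf S_j(\tau+j),\ \mathbf S_{j+1}(\tau+j)\big)$$

$\epsilon_j$-typical for $(Z_0,Z_j,Z_{j+1})$, for every $j<b$ with $1\le\tau+j\le B$. Letters of probability zero do not occur in typical sequences, so the case $j=0$ forces $\mathbf S_0(\tau)=\mathbf A(\tau)$.

When $w(\tau)$ is chosen, the first and third sequences are already fixed. They are jointly $\epsilon_{j+1}$-typical, by the choice of $w(\tau-1)$ or, for $j=b-1$, by the law of large numbers. For a given candidate $w$, the second sequence is the output of the memoryless channel $p(z_j|z_{j+1})$ applied to the third. By the joint typicality lemma [11, Sec. 2.5], requirement $j$ is met with probability at least

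$$2^{-\ell\,(I(Z_0;Z_j|Z_{j+1})+\delta/(8b))}.$$

Different $j$ use independent words. By the Markov property,

$$\sum_{j=0}^{b-1}I(Z_0;Z_j|Z_{j+1})=\sum_{j=0}^{b-1}\big[I(Z_0;Z_j)-I(Z_0;Z_{j+1})\big]=H(Z_0|Z_b).$$

The probability that no candidate meets all requirements is therefore at most $\exp(-2^{\ell\delta/8})$.

Next we arrange that node $j$ knows $w(\tau)$ for all $\tau\le\beta-j$ when block $\beta$ begins. This lets it evaluate (4). The indices with $\tau\le0$ are distributed in a preamble. In block $\beta$, node $j+1$ observes $\mathbf S_j(\beta)$ and lists the values of $w(\beta-j)$ that are consistent with (4).

For a fixed typical pair of patterns, each value is listed independently with probability at most $2^{-\ell(H(Z_0|Z_1)-\delta/8)}$. There are at most $4^\ell$ pairs, and $R'>H(Z_0|Z_1)$. By the Chernoff bound, with probability tending to one all these lists have at most $2^{\ell(R'-H(Z_0|Z_1)+\delta/4)}$ entries.

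Node $j$ names the correct entry by the values of its transmitted symbols, which hold at least $\ell(p\log q-\delta/4)$ bits. By (2), at least $\ell(C_\infty-H(Z_0|Z_b)-\delta)$ bits remain for the pipe. This number is positive by (3).

A postamble distributes the last $b-1$ indices. Every node then computes $\mathbf A$ from (4). Preamble and postamble use plain time-sharing and take $O(b^2\ell)$ slots, which is at most $\delta n$ for large fixed $B$. ∎

Lemma 1 requires neighbouring heads to have correlation $\theta^b$. This correlation has to come from messages that are alive. Moreover, what a segment is told in advance about its last head should reveal almost nothing more about its first head. The next lemma, proved in the Appendix, provides such a process. From now on,

$$b=2\Big\lceil\tfrac12\sqrt{L\log L}\Big\rceil,\qquad K=\lfloor L/b\rfloor-2 .$$

For $V\in\{0,1\}^K$, let $V^-$ denote $V$ without its first entry.

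**Lemma 2.** *For all large $L$ there is a stationary finite-valued process $(E_k,V_k,A_k)$, with $V_k\in\{0,1\}^K$ and $A_k\in\{0,1\}$, such that:*

- (a) *The $E_k$ are independent, and $0<H(E_k)=O(L^{-1}\log L)$.*
- (b) *$V_k$ is a function of $E_{[k-K:k-1]}$, and $V_{k+1}$ is a function of $(V_k^-,E_k)$.*
- (c) *Given all the $E_k$, the $A_k$ are independent. The conditional law of $A_k$ has full support and depends only on $V_k$.*
- (d) *$(A_k,A_{k+1})$ has the law of $(Z_0,Z_b)$.*
- (e) *$J:=I(A_k;V_{k+1}^-\mid A_{k+1})\le 2^{O(\sqrt{L\log L})}\,\theta^{2L}$.*

We show that $C(L)\ge C_\infty-J$ for large $L$. The remaining values of $L$ are covered by enlarging $c$.

We use the following standard fact [9, Th. 1]. If $(\mathbf A,\mathbf G)$ consists of $n$ independent copies of $(A,G)$ and $0\le R'<H(A|G)$, then there are maps $\sigma$ into $\{0,1\}^{nR'}$ for which $(\sigma(\mathbf A),\mathbf G)$ is within total variation $o(1)$ of $(U,\mathbf G)$. Here $U$ is uniform and independent of $\mathbf G$.

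To *embed* a given $U$, draw $\mathbf A$ from its conditional law given $\mathbf G$ and $\sigma(\mathbf A)=U$, or arbitrarily if that event is impossible. The resulting triple $(U,\mathbf G,\mathbf A)$ is within total variation $o(1)$ of the original $(\sigma(\mathbf A),\mathbf G,\mathbf A)$. In particular, $U$ can be read from $\mathbf A$ alone with probability tending to one.

*Codebook Construction:* Fix $R$ with $C_\infty-J-1/L<R<C_\infty-J$, and a small $\delta>0$. *Group* $g$ consists of the messages $W_j$ with $(g-1)b<j\le gb$. Since $(K+2)b\le L$, groups $k-K,\dots,k$ are alive on every link of segment $k$. Put

$$u=\frac{H(A_k|V_k)-\delta}{K},\qquad e=H(E_k)-\frac{\delta}{K+1}.$$

As $L\to\infty$, we have $K(u+e)\le h(p)+o(1)$ and $KbR/L\to C_\infty$. By (3), $u+e\le bR/L$ for large $L$.

Each message consists of $M$ generations of $nR/L$ bits. From generation $s$ of group $g$, set aside a *piece* $P_g(s)$ of $nu$ bits and a disjoint *seed* $Q_g(s)$ of $ne$ bits. Generations outside $1,\dots,M$ are dummies. For round $s$, define the following sequences.

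- $\mathbf E_g(s)$ is obtained by embedding $Q_g(s)$, with $G$ constant.
- $\mathbf V_k(s)$ is computed from the $\mathbf E_g(s)$ as in Lemma 2(b).
- $\mathbf A_k(s)$ is obtained by embedding the following word, with $\mathbf G=\mathbf V_k(s)$:

$$U_k(s)=\big(P_{k-K}(s-kb),\dots,P_{k-1}(s-kb)\big).$$

The words $U_k(s)$ and $U_{k+1}(s)$ belong to different generations. They are thus independent of each other, as well as of the seeds. Hence $(\mathbf E_{[k-K:k]}(s),\mathbf A_k(s),\mathbf A_{k+1}(s))$ is within total variation $o(1)$ of $n$ independent copies of the variables in Lemma 2.

*Encoding:* In round $s$, segment $k$ runs the code of Lemma 1 with the patterns $\mathbf A_k(s)$ and $\mathbf A_{k+1}(s)$. Each head has the same pattern in both of its segments, so all segments can run at once. Per round, each pipe of segment $k$ carries one instance of four items.

0. The *raw bits*. These are all bits alive on the link, except the pieces of groups $k-K,\dots,k-1$ and the seeds of groups $k-K,\dots,k$. Their rate is $R-Ku-(K+1)e$.
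1. A description of $\mathbf V_{k+1}^-$, at rate $H(V_{k+1}^-)+\delta$.
2. A description of $\mathbf A_{k+1}$ given $(U_{k+1},\mathbf V_{k+1}^-)$, at rate $H(A_{k+1}|V_{k+1}^-)-Ku+\delta$.
3. A description of $\mathbf E_{[k-K:k]}$ given $(\mathbf A_k,\mathbf A_{k+1},\mathbf V_{k+1}^-)$, at rate $H(E_{[k-K:k]}|A_k,A_{k+1},V_{k+1}^-)+\delta$.

Head $k$ forms the descriptions, and the other nodes of the segment forward them. Items 1 and 3 are indices in typical and conditionally typical sets.

Item 2 is an index among the sequences that are conditionally typical given $\mathbf V_{k+1}^-$ and that $\sigma$ maps to $U_{k+1}$. Since $U_{k+1}$ is uniform and independent of $\mathbf V_{k+1}^-$, the expected number of such sequences is at most $2^{n(H(A_{k+1}|V_{k+1}^-)-Ku+\delta/2)}$. By Markov's inequality, the stated rate suffices.

*Decoding:* We check that everything is known when it is needed. Let $D$ exceed $b$ plus the number of nodes.

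Raw bits of generation $s$ that have been raw ever since their source cross link $i$ in round $s+i-D$. So does item 1 for round $s$. This is possible because head $k$ computes $\mathbf V_{k+1}(s)$ from $\mathbf V_k^-(s)$ and $Q_k(s)$, which have just arrived. These transmissions are complete before round $s-b$.

Suppose that every node knows the head patterns it needs for all rounds up to $s$. Head $k$ reads $U_k(s)$ from $\mathbf A_k(s)$. The word $U_{k+1}(s+b)$ consists of $K-1$ pieces of $U_k(s)$ and the piece $P_k(s-kb)$, which has already been sent raw through segment $k$. Head $k$ can therefore form $\mathbf A_{k+1}(s+b)$ and send its item 2 in round $s$. This item advances one link per round.

During round $s$, the other nodes of the segment learn $\mathbf A_k(s)$ by Lemma 1, and hence $U_{k+1}(s+b)$. They all decode $\mathbf A_{k+1}(s+b)$ before round $s+b$, which continues the induction. The induction starts in round $-D$, because everything that would have been sent earlier is determined by the shared randomness. Head $0$ computes $\mathbf V_0$ and $\mathbf A_0$ itself.

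Item 3 for round $s$ crosses link $i$ in round $s+i+D$, as do the remaining raw bits of generation $s$. When head $k$ has to send them, it has recovered the required $\mathbf E_g(s)$, seeds and pieces from segment $k-1$.

Each node thus recovers every message alive on its incoming link. The pieces that are not raw come from $\mathbf A_k$, and the seeds that are not raw come from item 3. The transmission ends by round $M+2D$.

*Achievability:* By Lemma 2(a)–(c),

$$H(E_{[k-K:k]},A_k,A_{k+1},V_{k+1}^-)=(K+1)H(E_k)+2H(A_k|V_k).$$

By the chain rule, the three entropies in items 1–3 add up to this quantity minus $H(A_k|A_{k+1},V_{k+1}^-)$. With the values of $u$ and $e$ and Lemma 2(d), the four rates sum to

$$R-H(A_k|A_{k+1},V_{k+1}^-)+6\delta=R-H(Z_0|Z_b)+J+6\delta .$$

This fits into the pipe if $R+J+7\delta\le C_\infty$, which holds for small $\delta$.

For fixed $m$ and $M$ there are finitely many error events, each with probability tending to zero as $n\to\infty$. Letting $M\to\infty$ and $\delta\to0$ gives $C(L)\ge R$. Hence $C(L)\ge C_\infty-J$. ∎

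### B. Achievability in Theorem 2

Here $q=1$, and each young message changes the pattern only slightly. It suffices to treat large $L$. In this subsection, put

$$\alpha=\frac4{L\log L},\qquad K=\Big\lceil\frac{2\log L}{\log(1/\theta)}\Big\rceil .$$

Each message is split into many parts $w_j(s)$ of $nR/L$ bits. In block $\beta$, of length $n$, link $i$ carries the parts $w_j(\beta-i)$ for $i-L<j\le i$.

*Codebook Construction:* Each node $i$ has an independent superposition codebook for each block. The words $\boldsymbol\omega_i^K$ have independent Bernoulli($\theta$) letters and are indexed by $(w_{i-L+1},\dots,w_{i-K})$. For $k=K-1,\dots,0$, each word $\boldsymbol\omega_i^{k+1}$ has one child $\boldsymbol\omega_i^k$ for every value of $w_{i-k}$. A child is obtained by redrawing each letter from Bernoulli($\theta$), independently with probability $\alpha$.

*Encoding:* Define $\Phi(\emptyset)=0$ and $\Phi(a_0,\dots,a_k)=a_0(1-\Phi(a_1,\dots,a_k))$. Using the words selected in the current block, node $i$ sends

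$$\mathbf S_i=\boldsymbol\omega_i^0\,(1-\hat{\mathbf S}_{i+1}),\qquad \hat{\mathbf S}_{i+1}=\Phi\big(\boldsymbol\omega_{i+1}^1,\boldsymbol\omega_{i+2}^2,\dots,\boldsymbol\omega_{i+K}^K\big).$$

For $k\ge1$, the word $\boldsymbol\omega_{i+k}^k$ depends only on parts that crossed link $i$ in an earlier block. Both node $i$ and node $i+1$ therefore know $\hat{\mathbf S}_{i+1}$.

*Decoding:* Node $i+1$ observes $\boldsymbol\omega_i^0$ in the slots with $\hat S_{i+1}=S_{i+1}=0$. Given the messages, these slots occur independently with some probability $\nu$, and independently of the codebook of node $i$. Node $i+1$ decodes by joint typicality over this erasure channel.

*Achievability:* We have $S_{i+1}=\Phi(\omega_{i+1}^0,\omega_{i+2}^1,\dots,\omega_{i+K+1}^K)$. Each of the first $K$ arguments differs from the corresponding argument of $\hat S_{i+1}$ with probability at most $\alpha$. An argument matters only if all earlier ones equal $1$. Thus

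$$\Pr(S_{i+1}\ne\hat S_{i+1})\le\frac\alpha{1-\theta}+\theta^K,\qquad \Pr(\hat S_{i+1}=1)\le p+\theta^K .$$

Since $\theta^K\le L^{-2}$, it follows that $\nu\ge1-p-O(\alpha)$.

Classify the wrong message tuples by their oldest wrong part. The packing lemma [11, Sec. 3.2] shows that decoding succeeds if

$$R<\nu\,h(\theta)\qquad\text{and}\qquad \frac{kR}L<\nu\,H(\omega^0|\omega^k),\quad 1\le k\le K. \tag{5}$$

With $\alpha_k=1-(1-\alpha)^k$, we have, uniformly in $k\le K$,

$$H(\omega^0|\omega^k)=(1-\theta)\,h(\alpha_k\theta)+\theta\,h(\alpha_k(1-\theta))=\big(8\theta(1-\theta)+o(1)\big)\frac kL .$$

Because $8\theta(1-\theta)(1-p)>1.3$, the second set of conditions in (5) holds for all $R\le1$ when $L$ is large. By (2), $(1-p)h(\theta)=C_\infty$. Hence $C(L)\ge\nu h(\theta)\ge C_\infty-O(\alpha)$. ∎

## V. Appendix

*Proof of Lemma 2:* Let $\rho=\theta^b$, which is smaller than any fixed power of $1/L$ for large $L$. Let $\mu$ be the Bernoulli($1/L$) law. A parameter $r\in[\rho/2,2\rho]$ will be chosen at the end.

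Define the *copy chain* as follows. Its last entry is drawn from $\mu$. Each earlier entry has an independent flag, set with probability $r$. The entry copies its successor if its flag is set, and is drawn afresh from $\mu$ otherwise. Given all the entries, the flags are independent. A flag between unequal entries is not set, and a flag between two entries equal to $x$ is set with probability

$$r_x=\frac r{r+(1-r)\mu(x)}.$$

Let $E_k=(v,T)$, where $v\sim\mu$, $T\in\{0,\dots,K-1\}$, and

$$\Pr(T\ge j\mid v)=r\,r_{1-v}^{\,j-1},\qquad 1\le j\le K-1 .$$

Then $H(E_k)\le h(1/L)+h(r)+r\log K$, which gives (a).

To obtain $V_{k+1}$, take the terminal run of entries equal to $1-v$ in $V_k^-$, which may be empty. Overwrite its last $T$ entries by $v$, or the whole run if it is shorter than $T$. Then append $v$.

This update preserves the law of the copy chain of length $K$. To see this, equip $V_k^-$ with its flags, append $v$, give the former last entry a new flag, and recompute the entries. The result is a copy chain. The entries that can change are those joined to $v$ by an unbroken row of set flags. Given $V_k^-$ and $v$, the number that do change has exactly the law used in the update.

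The last $j$ entries of $V_{k+1}$ depend only on $E_k$ and the last $j-1$ entries of $V_k$. After $K$ updates the initial vector is forgotten. This defines $V_k$ as a function of $E_{[k-K:k-1]}$, with the law of the copy chain, and proves (b).

Let $\varphi$ and $\psi$ be the increasing functions on $\{0,1\}$ with mean $0$ and variance $1$ under Bernoulli($p$) and $\mu$, respectively. For large $L$,

$$\Pr(Z_0=a)\,\mu(x)\,\big(1+\sqrt r\,\varphi(a)\psi(x)\big)$$

is a strictly positive law for a pair $(a,x)$. Consider a Markov chain $x-a-x'$ in which both $(a,x)$ and $(a,x')$ have this law. Its ends have the law $\mu(x)\mu(x')(1+r\psi(x)\psi(x'))$, which is that of two neighbours in the copy chain.

Draw $A_k$, with fresh randomness, from the law of the middle variable given the ends $(V_{k,1},V_{k,2})$. This gives (c). It also makes $V_{k,1}-A_k-V_{k,2}-\dots-V_{k,K}$ a Markov chain, so that

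$$\mathbb E[\varphi(A_k)\mid V_k^-]=\sqrt r\,\psi(V_{k,2}),\qquad \mathbb E[\psi(V_{k,1})\mid A_k,V_k^-]=\sqrt r\,\varphi(A_k). \tag{6}$$

Put $\Gamma=(A_{k+1},V_{k+1}^-)$. Given $V_k^-$, the variables $A_k$ and $\Gamma$ are independent. By (6),

$$\mathbb E[\varphi(A_k)\mid\Gamma]=r\varphi(A_{k+1})+\sqrt r\;\mathbb E\big[\psi(V_{k,2})-\psi(V_{k+1,1})\mid\Gamma\big]. \tag{7}$$

The event $O=\{V_{k,2}\ne V_{k+1,1}\}$ requires all $K-1$ flags to be set, and it forces $V_{k+1}=(v,\dots,v)$. For each value of $v$,

$$\Pr\big(O,\ V_{k+1}=(v,\dots,v)\big)\le\mu(v)\,r^{K-1},\qquad \Pr\big(V_{k+1}=(v,\dots,v)\big)\ge\mu(v)\,L^{-(K-1)}.$$

Hence $\Pr(O\mid V_{k+1})\le\gamma$, where $\gamma=(2\rho L)^{K-1}$. By (c), further conditioning on $A_{k+1}$ changes nothing, and so $\Pr(O\mid\Gamma)\le\gamma$. Since $\sqrt r\,|\psi(1)-\psi(0)|\le\sqrt{2rL}\le1$, equation (7) yields

$$\big|\,\mathbb E[\varphi(A_k)\mid\Gamma]-r\varphi(A_{k+1})\,\big|\le\gamma. \tag{8}$$

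The correlation coefficient of $A_k$ and $A_{k+1}$ is continuous in $r$. By (8) it is within $\gamma<\rho/2$ of $r$. It therefore equals $\rho$ for some $r\in[\rho/2,2\rho]$, and we fix this value. The law of a binary pair is determined by its marginals and its correlation. As $b$ is even, (d) follows.

Finally, let $\tilde p=p+r\sqrt{p(1-p)}\,\varphi(A_{k+1})$. This is a function of $A_{k+1}$ that is bounded away from $0$ and $1$. By (8),

$$J\le\mathbb E\,d\big(\Pr(A_k=1\mid\Gamma)\,\big\|\,\tilde p\big)=O(\gamma^2).$$

Since $(K-1)b\ge L-4b$, we have $\gamma^2\le\theta^{2L}\,\theta^{-8b}(2L)^{2L/b}$. The choice of $b$ gives (e). ∎

*Proof of the converse in Theorem 1:* Let $R$ be achievable and put $\varepsilon=C_\infty-R$. For $L\le i\le m-L$, let $\overline W_i$ collect the messages that are not alive on link $i$. Define

$$F_{i,t}=(Y_{i+1}^{t-1},\overline W_i),\qquad \pi_{i,t}=\Pr(S_{i,t}=1\mid F_{i,t}).$$

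The variable $F_{i,t}$ determines $X_{j,t}$ for all $j>i$. It also determines $X_{j,t}$ for $j\le i-L$, because these inputs depend only on $W_0,\dots,W_{i-L}$.

The messages alive on link $i$ can be decoded from $(Y_{i+1}^n,\overline W_i)$. Fano's inequality gives

$$nR-o(n)\le\sum_t H(Y_{i+1,t}\mid F_{i,t})\le\sum_t\mathbb E\big[(1-S_{i+1,t})\big(h(\pi_{i,t})+\pi_{i,t}\log q\big)\big].$$

We now omit the index $t$. By (1), each summand on the right equals

$$C_\infty\big(1+\mathbb ES_i-\mathbb ES_{i+1}\big)-\mathbb E\big[C_\infty S_{i+1}\pi_i+(1-S_{i+1})\,d(\pi_i\|\theta)\big].$$

Let $\langle\cdot\rangle$ denote the expectation averaged over $t$ and $i$, in the limit $n\to\infty$ followed by $m\to\infty$. The limits are taken along subsequences on which the finitely many bounded averages below converge. A fixed shift of $i$ does not change $\langle\cdot\rangle$. Therefore

$$\big\langle C_\infty S_{i+1}\pi_i+(1-S_{i+1})\,d(\pi_i\|\theta)\big\rangle\le\varepsilon. \tag{9}$$

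This inequality holds for every $q\ge1$.

Put $f_i=S_i-p$ and

$$\xi_i=\mathbb E[f_i+\theta f_{i+1}\mid F_i]=\pi_i-\theta(1-S_{i+1}).$$

For $q\ge2$ we have $C_\infty\ge1$, so (9) and Pinsker's inequality give $\langle\xi_i^2\rangle\le\varepsilon$.

Let $g_k=\langle f_if_{i+k}\rangle$ and $\zeta=\sqrt{\varepsilon g_0}$. Multiply $f_i+\theta f_{i+1}$ by $f_{i+k}$ with $k\ge1$, or by $f_{i-L}$. Both factors are determined by $F_i$, and the Cauchy–Schwarz inequality gives

$$|g_k+\theta g_{k-1}|\le\zeta\quad(1\le k\le L+1),\qquad |g_L+\theta g_{L+1}|\le\zeta. \tag{10}$$

The inequalities with $k\le L$ imply $|g_L-(-\theta)^Lg_0|\le\zeta/(1-\theta)$. The other two imply $|g_L|\le\zeta/(1-\theta)$, because

$$(1-\theta^2)g_L=(g_L+\theta g_{L+1})-\theta\,(g_{L+1}+\theta g_L).$$

Hence $\theta^Lg_0\le2\lambda\sqrt{\varepsilon g_0}$. Since $|f_i|\ge p$, we have $g_0\ge p^2$, and so $\varepsilon\ge(p/(2\lambda))^2\,\theta^{2L}$. ∎

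*Proof of the converse in Theorem 2:* Let $q=1$. Write $W_{\le i}$ and $W_{>i}$ for the messages of the nodes up to $i$ and beyond $i$. The derivation of (9) remains valid with $W_{>i}$ in place of $\overline W_i$, and we use this version.

As in [5], let $U=(X_{i+1}^{t-1},Y_{i+1}^{t-1})$. A possible value $(x,y)$ of $U$ occurs exactly when two conditions hold:

- The encoder of node $i+1$, fed with $y$, produces $x$.
- The inputs of node $i$ agree with $y$ in the slots where $x$ is silent.

The first condition involves only $W_{i+1}$ and the second only $W_{\le i}$. Given $U$, the collections $W_{\le i}$ and $W_{>i}$ are therefore independent. It follows that $\pi_i=\Pr(S_i=1\mid U)$.

Let $a=\Pr(S_{i+1}=1\mid U)$ and

$$\kappa=\min_{0\le x\le1}\{C_\infty x+d(x\|\theta)\}>0 .$$

Then (9) gives

$$\varepsilon\ge\big\langle a\,C_\infty\pi_i+(1-a)\,d(\pi_i\|\theta)\big\rangle\ge\kappa\,\big\langle\min\{a,1-a\}\big\rangle. \tag{11}$$

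The message $W_{i+1}$ can be decoded from $X_{i+1}^n$ and the other messages. For $q=1$, the input $X_{i+1}$ is equivalent to $S_{i+1}$. Also, $(X_{i+1}^{t-1},W_{\le i})$ determines $U$. By Fano's inequality,

$$\frac{nR}L-o(n)\le H(X_{i+1}^n\mid W_{\le i})\le\sum_t\mathbb E\,h(a).$$

By concavity, $R/L\le h(\langle\min\{a,1-a\}\rangle)$. With (11) we obtain $\varepsilon\ge\kappa\,h^{-1}(R/L)$, where $h^{-1}$ takes values in $[0,\frac12]$. Time-sharing shows that $C(L)\ge\frac12$. Letting $R\uparrow C(L)$ gives

$$C_\infty-C(L)\ge\kappa\,h^{-1}\Big(\frac1{2L}\Big)\ge\frac{c_1}{L\log L}. \qquad ∎$$
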